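# Faster Worst-Case Computation of Approximate KKT Points for Dense Unit-Modulus Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—Unit-modulus least squares (ULS) is the basic design problem of phase-only beamforming. Tranter, Sidiropoulos, Fu and Swami proved that gradient projection (GP) brings a squared Karush-Kuhn-Tucker (KKT) residual of ULS below $\epsilon$ in $\mathcal O(1/\epsilon)$ iterations, each costing $\mathcal O(MN)$ operations for a dense $M\times N$ matrix. This paper gives a deterministic algorithm that passes the same test in $\mathcal O(\epsilon^{-2/3})$ more expensive iterations, for all data and all starting points. In exact arithmetic with fast matrix multiplication, its total cost is that of $\mathcal O(\epsilon^{-0.717})$ dense GP iterations, plus a set-up worth $\mathcal O(\min\{M,N\}^{0.376}\log(2/\epsilon))$ of them. The constants depend on the normalized step size and initial cost gap, but not on the dimensions. For comparison, accelerated gradient methods have exponent $5/6$, and cubic Newton methods have exponent $3/4$ before their linear algebra is counted. A version with ordinary matrix multiplication has exponent $13/18$, with an additional factor $\min\{M,N\}^{1/6}$, logarithmic factors and a larger set-up cost.**

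***Index Terms*—Unit-modulus least squares, constant modulus beamforming, gradient projection, worst-case complexity, inverse maintenance.**

## I. Introduction

Phase-only beamforming, radar code design and phase synchronization all lead to quadratic problems in which every unknown has modulus one. These problems are NP-hard in general, and semidefinite relaxation becomes expensive for large arrays. It is therefore natural to ask how quickly an approximate KKT point can be found.

Tranter *et al.* [1] studied gradient projection (GP) for unit-modulus least squares (ULS). Their main theorem shows that the iterates approach the KKT set and that a squared KKT residual falls below $\epsilon$ within $\mathcal O(1/\epsilon)$ iterations. The bound holds for all data, and it depends on the problem size only through the cost of an iteration and the normalized initial cost gap.

Later analyses of GP give faster rates under local or statistical assumptions, or with instance-dependent constants [2]–[5]. Worst-case improvements are available from general non-convex optimization. Accelerated gradient methods reach the exponent $5/6$ [6]. Newton-type methods reach $3/4$ [7], [8], [10], and cutting planes reach $2/3$ [12], but their costs, measured in GP iterations, contain a positive power of the dimension.

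**Contributions:** We give a deterministic algorithm for ULS whose arithmetic cost, after a one-time set-up, equals that of $\mathcal O(\epsilon^{-0.717})$ dense GP iterations. No power of the dimension multiplies this term. The stopping test is that of [1], no assumption on the data is added, and the output is at least as good as the starting point. The bound uses exact arithmetic and fast matrix multiplication. To our knowledge, $5/6$ was the best exponent previously available without a dimension factor. We also show that the exponent $1$ is tight for GP, so a change of algorithm is necessary.

The result rests on two properties of ULS:

- An envelope of the cost has dimension-free bounds on its derivatives of orders two to four, except at points where a large decrease is easy to obtain. This allows steps of length about $\epsilon^{1/6}$ that each gain about $\epsilon^{2/3}$.
- The Hessian of the envelope varies only through $N$ blocks of size $2\times2$. A short step changes few blocks substantially, so a preconditioner can be kept up to date by occasional low-rank corrections.

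Several tools come from earlier work. The envelope is the forward-backward envelope; see [14]. Running a convex method until it exposes a descent direction is the principle of [6], [12], [20]. Bounding third derivatives by the Hessian is an idea from convex tensor methods [15]. Absolute-value preconditioning appears in [19]. Lazy inverse updates come from interior-point methods [16], [17], and we use the dyadic schedule described in [18]. Our contribution is a local step that works with a stale and possibly indefinite Hessian, together with the resulting complexity bound for ULS.

**Notation:** We identify $\mathbb C^N$ with $\mathbb R^{2N}$, and $z_i\in\mathbb R^2$ is the $i$-th block of $z$, with modulus $|z_i|$. The real representation of $A$ is $\tilde A$, and $\|\cdot\|_2$ is the Euclidean norm. Throughout, $m=\min\{M,N\}$, $\epsilon\in(0,1]$ and $\ell=\log(2/\epsilon)$.

## II. Problem Statement and Prior Art

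### A. Problem Formulation

Given $A\in\mathbb C^{M\times N}$ and $y\in\mathbb C^M$, the ULS problem is

$$
f^\star=\min_{w\in\mathcal W} f(w),\qquad f(w)=\tfrac12\|y-Aw\|_2^2,\qquad \mathcal W=\{w:|w_i|=1\ \forall i\}. \tag{1}
$$

As in [1], $L=\lambda_{\max}(A^HA)$ is taken as known. We divide $A$ and $y$ by $\sqrt L$, so that $L=1$. Fix a step size $\alpha\in(0,1)$ and put

$$
\kappa=1-\alpha,\qquad B=I-\alpha\tilde A^T\tilde A,\qquad \zeta(v)=Bv+\alpha\tilde A^T\tilde y .
$$

Then $\kappa I\preceq B\preceq I$. Let $\Pi$ normalize each block, sending a zero block to a fixed unit vector. GP is the iteration $w\mapsto\Pi(\zeta(w))$. By [1, Eq. (23b)], the KKT residual used there equals

$$
Q(w)=\alpha^{-2}\,\|\Pi(\zeta(w))-w\|_2^2 . \tag{2}
$$

For a starting point $w^{(0)}\in\mathcal W$, let $\Delta=f(w^{(0)})-f^\star$. Theorem 1 of [1] gives $Q\le\epsilon$ within $\mathcal O(1+\Delta/\epsilon)$ GP iterations. For unnormalized data, replace $\Delta$ by $\Delta/L$ and $\epsilon$ by $\epsilon/L^2$ in all bounds.

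We count exact arithmetic operations, comparisons and square roots. Fix an algorithm that multiplies $n\times n$ matrices in $\mathcal O(n^\omega)$ operations, with $2<\omega\le3$, and write $a=\omega-2$. The ordinary algorithm has $\omega=3$, and $\omega=2.376$ is attainable [21]. A nonsingular $n\times n$ matrix can then be inverted in $\mathcal O(n^\omega)$ operations [22]. In the formal statements and proofs, implied constants depend only on $\alpha$ and on the multiplication algorithm.

### B. Prior Art: Gradient Projection and Others

The Kurdyka–Łojasiewicz theory [3] implies that GP converges to a single point. Vu, Raich and Fu [2] determined its linear rate near a nondegenerate local minimizer. Linear rates for the related generalized power method are known in phase synchronization with sufficiently weak noise [4], [5]. These results leave the worst-case bound of [1] unchanged, and in fact its exponent is tight.

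**Proposition 1:** For every sufficiently small $\epsilon$, there are an instance with $L=1$ and a starting point with $\Delta\le4$ for which GP has $Q>\epsilon$ during at least its first $\kappa/(50\alpha\epsilon)$ iterations.

The proof is in Appendix A.

General smooth methods apply to (1) after the substitution $w_i=e^{j\theta_i}$. Since $Q$ is a *squared* residual, their usual exponents must be halved. Up to logarithms, $\epsilon^{-5/6}$ gradient evaluations suffice when third derivatives are Lipschitz [6]. Cubic Newton needs $\epsilon^{-3/4}$ iterations [7], and [8]–[10] reduce the cost of using curvature information. Third-order methods need $\epsilon^{-2/3}$ evaluations if the cost of their subproblems is ignored [11]. Hinder [12] attained that exponent in running time, with a polynomial factor in the dimension. Section IV compares these bounds with ours.

## III. Proposed Algorithm

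### A. An Unconstrained Reformulation

Equip $\mathbb R^{2N}$ with $\langle x,z\rangle=x^TBz$ and its norm $\|\cdot\|$. *Gradients, Hessians, adjoints and operator norms below refer to this inner product.* Note that

$$
\sqrt\kappa\,\|x\|_2\le\|x\|\le\|x\|_2,\qquad \|Bx\|_2\le\|x\|.
$$

For $w\in\mathcal W$, expanding the squares gives

$$
\alpha f(w)+\tfrac12\|w-v\|^2=c_0+\tfrac12\|v\|^2-w^T\zeta(v), \tag{3}
$$

where $c_0=(\alpha\|y\|_2^2+N)/2$. The minimum over $w$ is attained at $\Pi(\zeta(v))$ and equals the envelope

$$
\varphi(v)=c_0+\tfrac12\|v\|^2-\sum_{i=1}^N|\zeta_i(v)| . \tag{4}
$$

Call $v$ *regular* if $|\zeta_i(v)|\ge\kappa/8$ for all $i$. Let $z_i^\perp$ be $z_i$ rotated by $\pi/2$. Define the block-diagonal matrix $W(z)$ and the operator $H(z)$ by

$$
W_i(z)=\frac{z_i^\perp (z_i^\perp)^T}{\max\{|z_i|,\kappa/8\}^3},\qquad H(z)=I-W(z)B .
$$

**Lemma 1:** There is a constant $\Lambda\ge1$, depending only on $\alpha$, such that the following hold.

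a) For all $v$, $\alpha f^\star\le\alpha f(\Pi(\zeta(v)))\le\varphi(v)$. For $w\in\mathcal W$, $\varphi(w)\le\alpha f(w)$.

b) $H(z)$ is self-adjoint, $\|H(z)\|\le\Lambda$, and $\|H(z)-H(z')\|\le\Lambda\max_i|z_i-z_i'|$.

c) If $v$ is regular, then $\nabla^2\varphi(v)=H(\zeta(v))$. At every $v'$ with $\|v'-v\|\le\kappa/16$, the function $\varphi$ is smooth, its derivatives of orders $2,3,4$ have norm at most $\Lambda$, and

$$
\nabla\varphi(v')=v'-\Pi(\zeta(v')),\qquad Q\big(\Pi(\zeta(v'))\big)^{1/2}\le\frac{32}{\alpha\kappa}\|\nabla\varphi(v')\|.
$$

d) If $v$ is not regular, then from $\zeta(v)$ one can compute, in $\mathcal O(N)$ operations, a point $v'$ with $\|v'-v\|^2\ge\kappa$ and $\varphi(v')\le\varphi(v)-\frac14\|v'-v\|^2$.

The proof is in Appendix B. The algorithm uses the radius

$$
\rho=\epsilon^{1/6}\min\Big\{\frac{\kappa}{16},\Big(\frac{\alpha\kappa}{128\Lambda}\Big)^{1/3}\Big\} \tag{5}
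$$

and a tolerance $\mu\ge\rho^2$ for the error in a stored Hessian. A larger $\mu$ makes this Hessian cheaper to maintain but less useful as a preconditioner.

### B. A Lazily Updated Preconditioner

Suppose that vectors $z^0,z^1,\dots$ arrive one at a time, with $\|z^t-z^{t-1}\|_2\le\rho$. We call each arrival after $z^0$ a *tick*. We keep an approximation $\hat z$, initially $z^0$. At tick $t$, for every integer $p\ge0$ such that $2^p$ divides $t$, we set

$$
\hat z_i\leftarrow z_i^t\quad\text{for all } i \text{ with }\quad |z_i^t-z_i^{t-2^p}|>\frac{\mu}{4\Lambda(p+1)^2}. \tag{6}
$$

The stored Hessian $\hat H=H(\hat z)$ may be indefinite. We therefore precondition with the positive definite operator

$$
K=\sum_{q=0}^{J}\mu_q\big(\hat H^2+\mu_q^2I\big)^{-1},\qquad \mu_q=2^q\mu, \tag{7}
$$

where $J\ge0$ is the least integer with $\mu_J\ge\Lambda$. Thus $J+1=\mathcal O(\ell)$.

**Lemma 2:** After every tick, $\|\hat H-H(z^t)\|\le\mu$. One can maintain a representation in which a product with $B$ or $\hat H$ costs $\mathcal O(mN)$ operations and a product with $K$ costs $\mathcal O(mN\ell)$. Initialization costs $\mathcal O(MNm^a\ell)$, and the first $n$ ticks together cost $\mathcal O\big(n\,mN\ell\,(1+\Sigma(\mu))\big)$, where

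$$
\Sigma(\mu)=\sum_{p\ge0}2^{-p}\min\big\{m,\ 4^p(p+1)^4(\rho/\mu)^2\big\}^{a}. \tag{8}
$$

In Lemmas 3–5, $v$ is a regular point, and

$$
H=\nabla^2\varphi(v),\qquad P=H+2\rho^2I,\qquad \|\hat H-H\|\le\mu .
$$

We do not assume that $P$ is positive definite.

**Lemma 3:** For $g\ne0$, a deterministic procedure $\mathrm{Solve}(g)$ uses $\mathcal O(mN\ell^2\sqrt\mu/\rho)$ operations and returns either

- a vector $d$ with $\|Pd+g\|\le\rho^2\|d\|/8$, or
- a vector $u\neq0$ with $\langle u,Hu\rangle\le-\rho^2\|u\|^2$.

Lemmas 2 and 3 are proved in Appendices C and D.

### C. The Local Step

Over a distance $\rho$, the Hessian can change by order $\rho$, which is much more than the regularization $2\rho^2$. The next lemma shows that on a small subspace, either this change is small relative to $P$, or $\varphi$ can be decreased.

**Lemma 4:** There are constants $c>0$ and $\tau\in(0,1/4]$, depending only on $\alpha$, with the following property. Given a subspace $S$ spanned by at most three vectors, a deterministic procedure $\mathrm{Probe}(S)$ uses $\mathcal O(mN)$ operations. It either returns a *descent step*, meaning a vector $x$ with

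$$
\|x\|\le\rho,\qquad \varphi(v+x)\le\varphi(v)-c\rho^4,
$$

or certifies that for all $x,x',x''\in S$,

$$
|x|_P^2:=\langle x,Px\rangle>\rho^2\|x\|^2\quad\text{if }x\ne0, \tag{9a}
$$

$$
|\langle\nabla\varphi(v),x\rangle|\le\tau\rho^2|x|_P, \tag{9b}
$$

$$
|\langle x',(\nabla^2\varphi(v+x)-H)x''\rangle|\le\tfrac14|x'|_P|x''|_P\quad\text{if }|x|_P\le4\tau\rho^2. \tag{9c}
$$

The proof is in Appendix E. Algorithm 1 seeks a zero of

$$
G(x)=\nabla\varphi(v+x)+2\rho^2x
$$

by Newton steps with the fixed operator $P$. Its contraction estimate involves only three consecutive iterates, which is why three-dimensional probes suffice.

**Algorithm 1** Local step at a regular point $v$

1. Set $x_{-1}=x_0=0$ and $k=0$.
2. **While** $\|G(x_k)\|>\rho^5$:
   - Call $\mathrm{Solve}(G(x_k))$. If it returns $u$, return the descent step found by $\mathrm{Probe}(\mathrm{span}\{u\})$.
   - Otherwise call its output $d_k$, and set $x_{k+1}=x_k+d_k$.
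   - If $\mathrm{Probe}(\mathrm{span}\{x_{k-1},x_k,x_{k+1}\})$ finds a descent step, return it.
   - Increase $k$ by one.
3. Return the *terminal point* $\hat v=v+x_k$ if $\|x_k\|\ge\rho^3$, and $\hat v=v$ otherwise.

**Lemma 5:** Algorithm 1 uses $\mathcal O(mN\ell^3\sqrt\mu/\rho)$ operations. It returns either a descent step or a terminal point with

$$
\|\hat v-v\|\le\rho,\qquad\varphi(\hat v)\le\varphi(v),\qquad\|\nabla\varphi(\hat v)\|\le4\Lambda\rho^3 .
$$

The proof is in Appendix F.

### D. The Complete Method

**Algorithm 2** Lazily preconditioned envelope descent

1. Set $v=w^{(0)}$ and initialize the preconditioner at $z^0=\zeta(v)$.
2. **Repeat:**
   - If $v$ is not regular, obtain $v'$ from Lemma 1d).
   - Otherwise run Algorithm 1. If it returns a terminal point $\hat v$, **output** $\Pi(\zeta(\hat v))$ and stop. If it returns a descent step $x$, set $v'=v+x$.
   - Move from $\zeta(v)$ to $\zeta(v')$ in $\lceil\|v'-v\|/\rho\rceil$ equal ticks, applying (6) at each. Set $v=v'$.

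**Theorem 1:** Let $A$ and $y$ be arbitrary, normalized so that $L=1$. Let $\alpha\in(0,1)$, $w^{(0)}\in\mathcal W$ and $\epsilon\in(0,1]$. In exact arithmetic, Algorithm 2 has the following properties.

a) (Stationarity and Descent) It outputs $w\in\mathcal W$ with $Q(w)\le\epsilon$ and $f(w)\le f(w^{(0)})$.

b) (Iteration Complexity) It stops after $\mathcal O(1+\Delta\epsilon^{-2/3})$ iterations.

c) (Arithmetic Complexity) With $\mu$ chosen as in Appendix G, its total number of operations is

$$
\mathcal O\Big(MNm^{\omega-2}\ell+mN\,\big(1+\Delta\epsilon^{-2/3}\big)\,\Gamma\,\ell^3\Big), \tag{10}
$$

where

$$
\Gamma=\begin{cases}\min\big\{m^{\omega-2},\ \epsilon^{-\frac{\omega-2}{12\omega-21}}\big\}&\text{if }\omega<5/2,\\[4pt] \min\big\{m,\ m^{1/6}\epsilon^{-1/18}\log^3(2m)\big\}&\text{if }\omega=3.\end{cases}
$$

In particular, for $\omega=2.376$ the total is

$$
\mathcal O\Big(MN\big[m^{0.376}\log(2/\epsilon)+(1+\Delta)\,\epsilon^{-0.717}\big]\Big). \tag{11}
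$$

The proof is in Appendix G. The corresponding bound from [1] for dense $A$ is $\mathcal O(MN[1+\Delta\epsilon^{-1}])$.

*Remark 1:* The convergence statement of [1] also carries over. Run Algorithm 2 with $\epsilon=2^{-k}$, $k=0,1,\dots$, starting each run at the previous output. The outputs have non-increasing cost, and their residuals tend to zero. By (2), every limit point $w$ satisfies $\zeta_i(w)=|\zeta_i(w)|w_i$ for all $i$, so it is a KKT point. By compactness, the distance from the outputs to the KKT set tends to zero.

*Remark 2:* On an easy instance, GP may finish before the set-up is complete. Running the two methods side by side achieves the smaller of their costs, up to a factor of two.

## IV. Complexity Comparison

Table I lists worst-case bounds for dense $A$ with $M=N$, in units of one GP iteration. Logarithms, $\Delta$, smoothness constants and our additive set-up cost $N^{\omega-2}$ are omitted.

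**Table I:** Cost of reaching a squared residual of $\epsilon$.

| Method | Cost |
|---|---|
| GP [1] | $\epsilon^{-1}$ |
| Accelerated gradient [6] | $\epsilon^{-5/6}$ |
| Online quasi-Newton [9], gradient queries only | $N^{1/4}\epsilon^{-13/16}$ |
| Cubic Newton [7] | $N^{\omega-2}\epsilon^{-3/4}$ |
| Lazy Hessians [8], $\omega=3$ | $N^{1/2}\epsilon^{-3/4}$ |
| Gradient–Hessian balancing [10], gradient queries only | $N^{1/3}\epsilon^{-3/4}$ |
| Cutting planes [12] | $\epsilon^{-2/3}$ times a factor of at least $N$ |
| **Theorem 1**, $\omega=3$ | $\min\{N\epsilon^{-2/3},\ N^{1/6}\epsilon^{-13/18}\}$ |
| **Theorem 1**, $\omega=2.376$ | $\min\{N^{0.376}\epsilon^{-2/3},\ \epsilon^{-0.717}\}$ |

The exponent $0.717$ is also below the lower bound $4/5$ proved in [13] for deterministic first-order methods on general highly smooth functions. There is no conflict, because Algorithm 2 uses the entries of $A$ and not only a gradient oracle.

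The comparison has limits. If $A$ is sparse or admits a fast transform, a GP iteration costs less than $MN$, whereas (10) does not improve. The preconditioner stores $\mathcal O(m^2\ell)$ numbers for its inverses. We make no claim about finite-precision behavior or practical running time.

## V. Conclusion

For dense ULS in exact arithmetic, the stopping test of [1] can be met at the cost of $\mathcal O(\epsilon^{-0.717})$ GP iterations plus a one-time set-up, using fast matrix multiplication. GP itself can need order $1/\epsilon$ iterations. Our exponent would approach $2/3$ if the matrix multiplication exponent were $2$. We leave open whether $2/3$ is attainable, without a dimension factor, using known multiplication algorithms.

## Appendix A: Proof of Proposition 1

Let $\eta=5\sqrt\epsilon$, $N=\lceil1/\eta\rceil$, $A=I_N$ and $y=\eta\mathbf 1$. Take $\epsilon$ small enough that $\eta\le1$ and $\nu=\alpha\eta/\kappa\le1/2$. Every starting point has $\Delta\le2\eta N\le4$.

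GP acts on each angle through $h(\theta)=\arg(e^{j\theta}+\nu)$, an increasing homeomorphism of $[0,\pi]$. For $\theta\in[\pi/3,2\pi/3]$,

$$
\frac\nu3\le\theta-h(\theta)=\arctan\frac{\nu\sin\theta}{1+\nu\cos\theta}\le2\nu .
$$

Let $(\theta_t)_{t\in\mathbb Z}$ be the orbit with $\theta_0=2\pi/3$, and let $n=\lceil1/(2\nu)\rceil$. Then $\theta_0,\dots,\theta_{n-1}$ lie in this interval.

Start entry $i$ at the angle $\theta_{-(i-1)n}$. In each of the iterations $(i-1)n,\dots,in-1$, that entry moves a Euclidean distance of at least $\nu/5$. Hence $Q\ge(\nu/(5\alpha))^2=\epsilon/\kappa^2>\epsilon$ during the first $Nn\ge\kappa/(50\alpha\epsilon)$ iterations. ∎

## Appendix B: Proof of Lemma 1

Part a) follows by evaluating (3) at its minimizer, and at $w=v$.

For b), the block $W_i(z)$ is a symmetric, bounded and Lipschitz function of $z_i$, with constants depending only on $\kappa$. The claims follow from

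$$
\langle x,H(z)x'\rangle=x^TBx'-(Bx)^TW(z)(Bx')
$$

and $\|Bx\|_2\le\|x\|$.

For c), we have $|\zeta_i(v')|\ge\kappa/16$ for all $i$. In this region, the derivatives of orders $2,3,4$ of the planar function $|\cdot|$ are bounded in terms of $\kappa$. For $k\ge2$, Hölder's inequality gives

$$
\sum_i\prod_{s=1}^k|(Bx_s)_i|\le\prod_{s=1}^k\|Bx_s\|_2\le\prod_{s=1}^k\|x_s\| .
$$

This proves the derivative bounds. Differentiating (4) gives the gradient and the Hessian.

For planar vectors $z\ne0$ and $z'$, we have $|\Pi(z)-\Pi(z')|\le2|z-z'|/|z|$. Thus, with $w=\Pi(\zeta(v'))$,

$$
\|\Pi(\zeta(w))-w\|_2\le\frac{32}\kappa\|B(w-v')\|_2\le\frac{32}\kappa\|\nabla\varphi(v')\| ,
$$

which is the bound on $Q$.

For d), choose $i$ with $|\zeta_i(v)|<\kappa/8$. Consider $\Pi(\zeta(v))$ and the vector obtained from it by negating block $i$. One of these two, call it $v'$, has $|v_i'-v_i|\ge1$. Hence $\|v'-v\|^2\ge\kappa$. By a) and (3),

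$$
\varphi(v')\le\alpha f(v')\le\varphi(v)+2|\zeta_i(v)|-\tfrac12\|v'-v\|^2\le\varphi(v)-\tfrac14\|v'-v\|^2 .\qquad∎
$$

## Appendix C: Proof of Lemma 2

*Accuracy.* Fix $i$ and $t$. Let $s\le t$ be the last tick at which $\hat z_i$ was reset, or $s=0$ if there was none. Partition $(s,t]$ into maximal dyadic intervals $(t'-2^p,t']$, where $2^p$ divides $t'$. There are at most two of each length, and test (6) failed on each of them. Therefore

$$
|\hat z_i-z_i^t|\le2\sum_{p\ge0}\frac{\mu}{4\Lambda(p+1)^2}\le\frac\mu\Lambda .
$$

Lemma 1b) gives $\|\hat H-H(z^t)\|\le\mu$.

*Representation.* Write $I-B=UV$, with $U$ of size $2N\times2m$ and $V$ of size $2m\times2N$. If $M\le N$, take $U=\alpha\tilde A^T$ and $V=\tilde A$. Otherwise take $V=I$ and $U=\alpha\tilde A^T\tilde A$, which costs $\mathcal O(MNm^a)$ to form. Products with $B$ and $\hat H$ then cost $\mathcal O(mN)$.

Now regard the real $2N\times2N$ matrices as acting on $\mathbb C^{2N}$. With $W=W(\hat z)$, set

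$$
D_q=(1-j\mu_q)I-W,\qquad Z_q=I+VD_q^{-1}WU .
$$

Then $\hat H-j\mu_qI=D_q+WUV$. Both $W$ and $\hat H$ have real spectra, so $D_q$ and $\hat H-j\mu_qI$ are invertible. The identity $\det(D_q+WUV)=\det D_q\det Z_q$ shows that $Z_q$ is invertible for every $\hat z$. Woodbury's formula gives

$$
(\hat H-j\mu_qI)^{-1}=D_q^{-1}-D_q^{-1}WUZ_q^{-1}VD_q^{-1}.
$$

The imaginary part of this matrix is the $q$-th term of (7).

We store each $Z_q^{-1}$. Since $D_q$ is block diagonal, a product with $K$ costs $\mathcal O(mN\ell)$. Building one $Z_q^{-1}$ from scratch costs $\mathcal O(mNm^a)$, which gives the initialization bound.

*Updates.* Resetting $k\ge1$ blocks of $\hat z$ changes $k$ diagonal blocks of $D_q^{-1}W$. Thus $Z_q$ changes by an explicitly factored matrix of rank at most $2k$.

If $k\le m$, we update $Z_q^{-1}$ by Woodbury's formula, which applies because the old and new matrices are both invertible. Splitting the factors into blocks of order $k$ gives the cost $\mathcal O((m/k)^2k^\omega)=\mathcal O(m^2k^a)$. If $k>m$, we rebuild the inverse. In both cases the cost over all $q$ is $\mathcal O(mN\ell\min\{m,k\}^a)$.

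We process the levels $p$ one after another. Since $\|z^t-z^{t-2^p}\|_2\le2^p\rho$, level $p$ resets at most

$$
16\Lambda^2\,4^p(p+1)^4(\rho/\mu)^2
$$

blocks. It is processed at most $n/2^p$ times in $n$ ticks. With one stored vector per level, each scan costs $\mathcal O(N)$. Summing over $p$ proves the lemma. ∎

## Appendix D: Proof of Lemma 3

*The preconditioner.* For $|t|\le\Lambda$, let

$$
e(t)=\max\{|t|,\mu\},\qquad k(t)=\sum_{q=0}^J\frac{\mu_q}{t^2+\mu_q^2}.
$$

The terms with $\mu_q\ge e(t)$ sum to at most $2/e(t)$. Terms with $\mu_q<e(t)$ occur only if $e(t)=|t|$, and they also sum to at most $2/e(t)$. Some $\mu_q$ lies in $[e(t),2e(t)]$, and its term is at least $1/(4e(t))$. Hence

$$
\frac1{4e(t)}\le k(t)\le\frac4{e(t)} . \tag{12}
$$

Let $E=e(\hat H)$, which is used only in the analysis. Since $K=k(\hat H)$, we have $E/4\preceq K^{-1}\preceq4E$. Also $\|P-\hat H\|\le3\mu$, so

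$$
|\langle u,Pu\rangle|\le4\langle u,Eu\rangle\le16\langle u,K^{-1}u\rangle .
$$

Substituting $u=Kx$ shows that $PK$, which is self-adjoint for the inner product $(x,x')_K=\langle x,Kx'\rangle$, has norm at most $16$ for that inner product.

*The procedure.* Put $\theta=\rho^2/(1024\mu)$, and let $n$ be the least positive integer with

$$
\frac{8\sqrt\Lambda}{\rho}\exp(-n\sqrt\theta/2)\le\frac{\rho^2}{32\Lambda}. \tag{13}
$$

Then $n=\mathcal O(\ell\sqrt\mu/\rho)$. Run the Lanczos process for $PK$ in $(\cdot,\cdot)_K$. With $\mathcal O(n)$ products by $B$, $P$ and $K$, it gives an orthonormal basis of $\mathrm{span}\{g,PKg,\dots,(PK)^ng\}$ and the tridiagonal compression $\Theta$ of $PK$ to that space. For every polynomial $R$ of degree at most $n$,

$$
\|R(PK)g\|_K\le\|R(\Theta)\|_2\,\|g\|_K. \tag{14}
$$

This remains true if the process ends early on an invariant subspace.

Apply symmetric Gaussian elimination to $\Theta-\theta I$. In $\mathcal O(n)$ operations, it either proves that this matrix is positive definite or yields a nonzero vector on which its quadratic form is nonpositive.

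*Case 1: $\Theta\succ\theta I$.* The scaled Chebyshev polynomial $R(t)=1-tR_1(t)$ of degree $n$ satisfies $|R|\le2\exp(-n\sqrt\theta/2)$ on $[\theta,16]$. Compute $d=-KR_1(PK)g$ by the Chebyshev recurrence. Then $Pd+g=R(PK)g$.

By (12), the condition number of $K$ is at most $16\Lambda/\rho^2$. Thus (13) and (14) give

$$
\|Pd+g\|\le\frac{\rho^2}{32\Lambda}\|g\|.
$$

In particular, $\|g\|\le2\|Pd\|\le4\Lambda\|d\|$. Hence $\|Pd+g\|\le\rho^2\|d\|/8$.

*Case 2: $\Theta-\theta I$ is not positive definite.* Map the vector obtained from the elimination into the Krylov space, multiply it by $K$ and normalize. This gives $u$ with $\|u\|=1$ and

$$
\langle u,Pu\rangle\le\theta\langle u,K^{-1}u\rangle\le4\theta s,\qquad s=\langle u,Eu\rangle .
$$

If $s\le256\mu$, then $\langle u,Pu\rangle\le\rho^2$, so $\langle u,Hu\rangle\le-\rho^2$, as required.

Suppose that $s>256\mu$. Since $4\theta\le1/256$,

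$$
\langle u,\hat Hu\rangle\le4\theta s+\mu\le\frac{2s}{256}.
$$

Set $u'=u-K\hat Hu/4$ and $\chi(t)=tk(t)/4$. By (12), $|\chi|\le1$, so $\|u'\|\le2$. Since $\chi(t)$ has the sign of $t$,

$$
t(1-\chi(t))^2\le t-t\chi(t)\le t-\frac{t^2}{16e(t)}\le t-\frac{e(t)-\mu}{16}.
$$

Apply this inequality to $\hat H$, and use $\|H+\rho^2I-\hat H\|\le2\mu$. We obtain

$$
\langle u',(H+\rho^2I)u'\rangle\le\frac{2s}{256}-\frac{s-\mu}{16}+8\mu\le\Big(\frac{11}{256}-\frac1{16}\Big)s<0 .
$$

So at least one of $u,u'$ has the required curvature, and the procedure tests both.

In either case, $\mathcal O(n)$ products are used, each costing $\mathcal O(mN\ell)$. ∎

## Appendix E: Proof of Lemma 4

Let $g=\nabla\varphi(v)$, and let $T$ be the third derivative of $\varphi$ at $v$. For $\|x\|\le\rho$, Lemma 1c) gives

$$
\varphi(v\pm x)-\varphi(v)\le\pm\Big(\langle g,x\rangle+\tfrac16T[x,x,x]\Big)+\tfrac12\langle x,Hx\rangle+\tfrac\Lambda{24}\|x\|^4 . \tag{15}
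$$

We will choose constants $C_1,\tau,\sigma,c$ in this order, with $\sigma\le1$ and $c=\min\{\sigma^2,1/(4\Lambda)\}$.

First test whether $H+\rho^2I$ is positive definite on $S$. This involves a matrix of order at most three. If it is not, we obtain a unit vector $u\in S$ with $\langle u,Hu\rangle\le-\rho^2$. By (15), one of $\pm\rho u/\sqrt\Lambda$ decreases $\varphi$ by at least $\rho^4/(4\Lambda)$, and we return it.

Otherwise (9a) holds. Let $b_1,\dots,b_n$, with $n\le3$, be a basis of $S$ that is orthonormal for $|\cdot|_P$. Put $x(\xi)=\rho^2\sum_k\xi_kb_k$. For $\|\xi\|_2\le1$,

$$
|x(\xi)|_P=\rho^2\|\xi\|_2,\qquad \|x(\xi)\|\le\rho\|\xi\|_2\le\rho .
$$

Evaluate $\varphi(v+x(\xi))$ on the grid $\{\pm\frac14,\pm\frac12\}^n$ and at $\pm\sigma$ times each coordinate vector. If any of these points gives a descent step, return it. The number of evaluations is bounded by an absolute constant, and each costs $\mathcal O(mN)$.

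Suppose that none gives a descent step. Define the odd cubic polynomial

$$
F(\xi)=\rho^{-4}\Big(\langle g,x(\xi)\rangle+\tfrac16T[x(\xi),x(\xi),x(\xi)]\Big).
$$

The test set is symmetric and $H\preceq P$. Hence (15) implies that at every test point,

$$
|F(\xi)|\le c+\Lambda\|\xi\|_2^2 . \tag{16}
$$

A polynomial of degree at most three in each variable is determined by its values on the grid, through a fixed linear map. All coefficients of $F$ are therefore at most an absolute constant times $\Lambda$. The cubic coefficients give

$$
|T[x,x',x'']|\le C_1\rho^{-2}|x|_P|x'|_P|x''|_P\qquad\text{on }S, \tag{17}
$$

where $C_1$ is an absolute multiple of $\Lambda$. In particular, $C_1$ does not depend on $\sigma$ or on $c\le1$.

Choose $\tau\le1/4$ with $4\tau C_1+8\Lambda\tau^2\le1/4$. If $|x|_P\le4\tau\rho^2$, then $\|x\|\le4\tau\rho\le\rho$. Taylor's theorem, (9a) and (17) give

$$
\begin{aligned}
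|\langle x',(\nabla^2\varphi(v+x)-H)x''\rangle|&\le|T[x,x',x'']|+\tfrac\Lambda2\|x\|^2\|x'\|\|x''\|\\
&\le(4\tau C_1+8\Lambda\tau^2)\,|x'|_P|x''|_P .
\end{aligned}
$$

This proves (9c).

Finally, take $\sigma=\tau/(2(1+\Lambda+C_1))$. At the test points on the coordinate axes, (16) and (17) give

$$
\sigma\rho^{-2}|\langle g,b_k\rangle|\le c+\Lambda\sigma^2+C_1\sigma^3\le(1+\Lambda+C_1)\sigma^2 .
$$

Thus $|\langle g,b_k\rangle|\le\tau\rho^2/2$ for each $k$. Since $n\le3$, (9b) follows. ∎

## Appendix F: Proof of Lemma 5

If $\mathrm{Solve}$ returns $u$, then (9a) fails on $\mathrm{span}\{u\}$, so $\mathrm{Probe}$ does return a descent step.

Otherwise write $S_k=\mathrm{span}\{x_{k-1},x_k,x_{k+1}\}$ and $e_k=Pd_k+G(x_k)$. Then $\|e_k\|\le\rho^2\|d_k\|/8$. If $d_k$ and $x$ lie in a common certified subspace, (9a) gives

$$
|\langle e_k,x\rangle|\le\tfrac18|d_k|_P|x|_P . \tag{18}
$$

We claim that if $S_0,\dots,S_k$ are certified, then

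$$
|d_k|_P\le2^{1-k}\tau\rho^2,\qquad |x_{k+1}|_P\le(4-2^{1-k})\tau\rho^2 . \tag{19}
$$

For $k=0$, we have $|d_0|_P^2=\langle e_0-\nabla\varphi(v),d_0\rangle$. By (9b) and (18), $|d_0|_P\le\frac87\tau\rho^2$, which gives (19).

For $k\ge1$,

$$
G(x_k)=e_{k-1}+\int_0^1\big(\nabla^2\varphi(v+x_{k-1}+td_{k-1})-H\big)d_{k-1}\,dt .
$$

The segment from $x_{k-1}$ to $x_k$ lies in $S_k$, where $|\cdot|_P$ is a norm. By induction, this norm is at most $4\tau\rho^2$ on the segment. Both $d_{k-1}$ and $d_k$ also lie in $S_k$. Thus (9c) and (18) give

$$
|d_k|_P^2=\langle e_k-G(x_k),d_k\rangle\le\tfrac18|d_k|_P^2+\tfrac38|d_{k-1}|_P|d_k|_P .
$$

Hence $|d_k|_P\le\frac37|d_{k-1}|_P$. The triangle inequality in $S_k$ completes the induction.

By (9a) and (19), $G$ is evaluated only at points with $\|x_k\|\le\rho$. If pass $k$ is completed without returning, then

$$
\rho^5<\|G(x_k)\|\le\|Pd_k\|+\|e_k\|\le3\Lambda\|d_k\|\le6\Lambda\tau\rho\,2^{-k}.
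$$

There are therefore $\mathcal O(\ell)$ passes. Lemmas 3 and 4 give the operation count.

It remains to check the terminal point. Let $x=x_k$ at the exit of the loop. Then

$$
\|\nabla\varphi(v+x)\|\le\rho^5+2\rho^2\|x\|\le3\rho^3 .
$$

If $\|x\|<\rho^3$, then $\hat v=v$ and $\|\nabla\varphi(v)\|\le3\rho^3+\Lambda\rho^3\le4\Lambda\rho^3$.

If $\|x\|\ge\rho^3$, then $k\ge1$, and $x$ lies in the certified subspace $S_{k-1}$. Let $\psi(t)=\varphi(v+tx)+\rho^2t^2\|x\|^2$. By (9c), $\psi''(t)\ge\frac34|x|_P^2\ge0$ on $[0,1]$. Hence $\psi(1)\le\psi(0)+\psi'(1)$, where $\psi'(1)=\langle G(x),x\rangle$. This yields

$$
\varphi(v+x)\le\varphi(v)+\rho^5\|x\|-\rho^2\|x\|^2\le\varphi(v).\qquad∎
$$

## Appendix G: Proof of Theorem 1

We begin with b). By Lemma 1a), $\varphi$ can decrease by at most $\alpha\Delta$ over the whole run. A descent step uses one tick and decreases $\varphi$ by at least $c\rho^4$.

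A move from a non-regular point has length $s\ge\sqrt\kappa\ge\rho$. It uses at most $2s/\rho$ ticks and decreases $\varphi$ by at least $s^2/4$. Its decrease per tick is thus at least $\rho\sqrt\kappa/8\ge\rho^4$.

The total number of ticks is therefore $\mathcal O(\Delta/\rho^4)=\mathcal O(\Delta\epsilon^{-2/3})$. Every iteration except the last uses at least one tick, which proves b). Each tick has Euclidean length at most $\rho$, because $\|\zeta(v')-\zeta(v)\|_2\le\|v'-v\|$. Hence Lemma 2 supplies the accuracy $\|\hat H-H\|\le\mu$ at every call of Algorithm 1.

For a), let $w=\Pi(\zeta(\hat v))$ be the output. Lemmas 1 and 5, together with (5), give

$$
\alpha f(w)\le\varphi(\hat v)\le\varphi(w^{(0)})\le\alpha f(w^{(0)}),\qquad Q(w)^{1/2}\le\frac{128\Lambda\rho^3}{\alpha\kappa}\le\sqrt\epsilon .
$$

For c), Lemmas 2 and 5 show that for every $\mu\ge\rho^2$, the bound (10) holds with $\Gamma$ replaced by

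$$
\frac{\sqrt\mu}{\rho}+\Sigma(\mu). \tag{20}
$$

We consider three choices of $\mu$, each at least $\rho^2$.

*Any $\omega$.* Take $\mu=\rho^2$. Since $\Sigma(\mu)\le2m^a$, (20) is $\mathcal O(m^a)$.

*The case $\omega<5/2$.* Here $a<1/2$, so

$$
\Sigma(\mu)\le(\rho/\mu)^{2a}\sum_{p\ge0}2^{-(1-2a)p}(p+1)^{4a}=\mathcal O\big((\rho/\mu)^{2a}\big).
$$

The convergence of this series is what removes the dimension. Take $\mu=\rho^{(2+4a)/(1+4a)}$. Both terms of (20) are then

$$
\mathcal O\big(\rho^{-2a/(1+4a)}\big)=\mathcal O\big(\epsilon^{-a/(3+12a)}\big),
$$

and $3+12a=12\omega-21$.

*The case $\omega=3$.* For $2^p\le m$, bound the minimum in (8) by the geometric mean of its two arguments. The remaining terms sum to at most $2$. This gives

$$
\Sigma(\mu)=\mathcal O\big(1+\sqrt m\,(\rho/\mu)\log^3(2m)\big).
$$

With $\mu=m^{1/3}\rho^{4/3}$, (20) is $\mathcal O(m^{1/6}\epsilon^{-1/18}\log^3(2m))$.

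Using the better of the applicable choices proves (10). Finally, for $\omega=2.376$,

$$
\frac23+\frac{0.376}{7.512}<0.7168 .
$$

The factor $\ell^3$ is absorbed by raising the exponent to $0.717$, which gives (11). ∎
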